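\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\MP}{\mathrm{MP}_\gamma}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}

\begin{document}

\title[Deep conjugate kernel matrices with heavy-tailed weights]{Global law and fluctuations of deep conjugate kernel random matrices with heavy-tailed weights}
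\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60F05, 68T07}
\keywords{Deep conjugate kernel, heavy-tailed weights, Lindeberg replacement, local convergence, linear eigenvalue statistics}

\begin{abstract}
We consider the conjugate kernel matrix of a feed-forward network of any fixed depth $L$, with widths proportional to the sample size. The weights of each layer are i.i.d., and their row sums converge to an arbitrary infinitely divisible law. The activations are continuous and may be unbounded, and no symmetry is assumed. We prove that the empirical spectral measure converges to the free multiplicative convolution of a Marchenko--Pastur law with a measure obtained from Poisson trees. For heavy-tailed weights, convergence was known for $L=1$ and smooth, odd, integrable activations, by work of Guionnet and Piccolo. Under explicit nondegeneracy conditions we also prove their two conjectures: linear statistics fluctuate on the scale of the classical central limit theorem, and the limit has unbounded support. For sparse weights and bounded activations its tail is $\exp(-\Theta(x\log_Lx))$, where $\log_L$ is the $L$-fold iterated logarithm.
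\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The conjugate kernel of a neural network is the Gram matrix of the features computed by its last layer. For light-tailed weights, and widths proportional to the number of samples, its limiting spectrum is known for one layer of features \cite{PW,LLC,BP} and for several \cite{FW}. Heavy tails change the picture. A neuron is then driven by a few inputs, which it shares with a few other neurons, and some correlations between features remain of order one. Guionnet and Piccolo \cite{GP} computed the limiting moments for features $f(WX)$ in this regime, and deduced a global law for two families of weights.

In this paper we prove the global law at every depth, for a class of weights that contains stable, sparse and finite-variance weights and their sums. Depth brings two difficulties. The input of a hidden layer no longer has independent coordinates, and changing one hidden weight is no longer a perturbation of small rank. We deal with both by comparing the network with a sparse one, starting from the last layer. The comparison also controls the diagonal of the resolvent, which gives access to the fluctuations.

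\subsection{Model and main results}

Fix $L\ge1$. Let $X\in\R^{n_0\times m}$ and $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$, $1\le\ell\le L$, be independent matrices, each with i.i.d.\ entries. The law $\nu_x$ of $X_{11}$ is fixed, while the laws of the weights depend on $m$. Given functions $f_\ell\colon\R\to\R$, acting entrywise, we set $p=n_L$ and
\[
Y^{(0)}=X,\qquad Y^{(\ell)}=f_\ell\big(W^{(\ell)}Y^{(\ell-1)}\big),\qquad M=\frac1mY^{(L)}(Y^{(L)})^\top\in\R^{p\times p}.
\]
The population kernel is $\Sigma=\E[M\,|\,W^{(1)},\dots,W^{(L)}]$. The model of \cite{GP} is the case $L=1$.

\begin{hyp}[Linear widths]\label{hyp1}
As $m\to\infty$, $n_\ell/m\to\gamma_\ell\in(0,\infty)$ for $0\le\ell\le L$. We write $\gamma=\gamma_L$.
\end{hyp}

\begin{hyp}[Weights]\label{hyp2}
For each $\ell$, the row sum $\sum_kW^{(\ell)}_{1k}$ converges in distribution.
\end{hyp}

Let $\tau(w)=\max(-1,\min(w,1))$. By the classical criterion for triangular arrays \cite[Ch.~XVII]{Fel}, Assumption~\ref{hyp2} is equivalent to
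\begin{equation}\label{triple}
n_{\ell-1}\E\,\tau(W^{(\ell)}_{11})\to b_\ell,\qquad
n_{\ell-1}(w^2\wedge1)\,\PP(W^{(\ell)}_{11}\in dw)\to\sigma_\ell^2\delta_0+(w^2\wedge1)\,\Pi_\ell(dw),
\end{equation}
where finite measures converge weakly and $\Pi_\ell$ is a L\'evy measure on $\R\setminus\{0\}$. We call $(b_\ell,\sigma_\ell^2,\Pi_\ell)$ the \emph{triple} of the layer. The layer is \emph{pure jump} if $\sigma_\ell=0$ and $b_\ell=\lim_{\delta\downarrow0}\int_{|w|>\delta}\tau\,d\Pi_\ell$. It is \emph{sparse} if $\Pi_\ell$ is finite and, for large $m$, the weights have law
\[
n_{\ell-1}^{-1}\Pi_\ell+\big(1-n_{\ell-1}^{-1}\Pi_\ell(\R)\big)\delta_0 .
\]
Sparse layers are pure jump. So are layers whose weights are symmetric $\alpha$-stable variables divided by $n_{\ell-1}^{1/\alpha}$, with $\alpha<2$.

We fix once and for all three exponents $q\ge2$, $a\in(0,2]$ and $\beta\in[0,1]$.

\begin{hyp}[Activations and data]\label{hyp3}
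The functions $f_\ell$ are continuous, and:
\begin{enumerate}
\item[(a)] $|f_L(x)|\le C(1+|x|)^{q/2}$ and $\int|x|^q\,d\nu_x<\infty$;
\item[(b)] $|f_\ell(x)|\le C(1+|x|)^\beta$ for $\ell<L$, and for all $\ell\le L$,
\[
\sup_m\,m\,\E\big[|W^{(\ell)}_{11}|^a\wedge1\big]<\infty,\qquad
\lim_{K\to\infty}\limsup_{m\to\infty}\,m\,\E\big[|W^{(\ell)}_{11}|^{a\beta}\one_{\{|W^{(\ell)}_{11}|>K\}}\big]=0 .
\]
\end{enumerate}
\end{hyp}

For $\beta=0$ and $a=2$ the last display follows from \eqref{triple}. Thus (b) is no restriction if $L=1$ or if the hidden activations are bounded. Stable weights allow every $\beta<1$, by taking $a$ slightly larger than $\alpha$. At $\beta=1$ their normalization is known to need a logarithmic correction \cite{FFP}. The value $\beta=1$, hence ReLU in every layer, is allowed for sparse weights with a moment of any positive order, and for the usual centered finite-variance weights.

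For a probability measure $\rho$ on $[0,\infty)$, let $g_\rho(t)=\int(1+tx)^{-1}d\rho(x)$. Its free multiplicative convolution $\mu=\MP\boxtimes\rho$ with the Marchenko--Pastur law is characterized by
\begin{equation}\label{MP}
g_\mu(t)=g_\rho(ts),\qquad\text{where $s=s(t)\in(0,1]$ solves}\quad s+\gamma\big(1-g_\rho(ts)\big)=1,\qquad t>0 .
\end{equation}
The left side of the last equation increases in $s$ with slope at least one. Hence $s$ is unique, and $\rho\mapsto\MP\boxtimes\rho$ is weakly continuous. We write $\hat\mu_A$ for the empirical spectral measure of a matrix $A$.

\begin{thm}[Global law]\label{main1}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, there is a probability measure $\rho$ on $[0,\infty)$, which depends on the weights only through their triples, such that
\[
\hat\mu_\Sigma\to\rho\qquad\text{and}\qquad\hat\mu_M\to\mu:=\MP\boxtimes\rho
\]
weakly in probability. If $L=1$, then $\hat\mu_M\to\mu$ almost surely.
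\end{thm}

The measure $\rho$ is a weak limit of expected spectral measures of covariance operators on Poisson trees, which we describe in Subsection~\ref{sec:sparse}.

The global law \cite[Theorem~1.6]{GP} assumes that $L=1$, that weights and data are symmetric, that the data have all moments, and that $f_1$ is smooth and odd, and integrable with all its derivatives. It also assumes either $\sigma_1=0$ and $\Pi_1$ finite, or a stable limit together with Gaussian data. Theorem~\ref{main1} needs none of these conditions. For instance, it covers adjacency matrices of Erd\H os--R\'enyi graphs. It also covers ReLU or polynomial features with stable weights, where no change of normalization turns out to be needed. Whenever the moment theorem \cite[Theorem~1.4]{GP} applies, uniform integrability shows that the numbers computed there are the moments of $\mu$.

It is conjectured in \cite[Section~1.2]{GP} that the fluctuations around the global law have the scale of the classical central limit theorem. The case $L=1$ of our second result confirms this.

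\begin{thm}[Gaussian fluctuations]\label{main2}
Let Assumptions~\ref{hyp1}--\ref{hyp3} hold, and let $h\colon[0,\infty)\to\R$ be absolutely continuous with $h'\in L^1$. Let $\mathcal G=\sigma(W^{(1)},\dots,W^{(L-1)})$, which is trivial if $L=1$.
\begin{enumerate}
\item[(a)] There is $V(h)\in[0,\infty)$, which depends on the weights only through their triples, such that
\[
p^{-1/2}\big(\tr h(M)-\E[\tr h(M)\,|\,\mathcal G]\big)\to\mathcal N(0,V(h))
\]
in distribution, with convergence of the variance.
\item[(b)] Suppose that $h'>0$ almost everywhere and $\mu\ne\delta_0$. Then $V(h)>0$ if the last layer is pure jump. The same holds if $L=1$, $\Pi_1\ne0$ and $f_1$ vanishes at infinity.
\item[(c)] If all layers are sparse, then $p^{-1/2}(\tr h(M)-\E\tr h(M))$ converges in distribution to a centered Gaussian variable with variance at least $V(h)$.
\end{enumerate}
\end{thm}

The activations of \cite{GP} vanish at infinity. In their setting the scale $\sqrt p$ is therefore exact as soon as the limit of the row sums is not Gaussian and $\mu\neq\delta_0$. Corollary~\ref{cor:moments} extends (a) to the traces $\tr M^k$ in that setting.

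The other conjecture of \cite[Section~1.2]{GP} is that $\mu$ is not compactly supported. We prove a quantitative form of it, in which the depth is visible. Set $\log_0x=x$ and $\log_\ell x=\log(\log_{\ell-1}x)$.

\begin{thm}[Tails]\label{main3}
Let Assumptions~\ref{hyp1}--\ref{hyp3} hold, and let all layers be pure jump.
\begin{enumerate}
\item[(a)] Suppose that, for some $w_\ell\in\supp\Pi_\ell\setminus\{0\}$, the function $x\mapsto f_L(w_Lf_{L-1}(\cdots f_1(w_1x)))$ is not $\nu_x$-almost surely constant. Then there is $C<\infty$ such that $\mu([x,\infty))\ge\exp(-Cx\log_Lx)$ for all large $x$.
\item[(b)] If all $\Pi_\ell$ are finite and $f_L$ is bounded, then there is $c>0$ such that $\mu([x,\infty))\le\exp(-cx\log_Lx)$ for all large $x$.
\end{enumerate}
\end{thm}

Both families in \cite[Theorem~1.6]{GP} are pure jump. For them, (a) applies unless $f_1$ vanishes on $\supp\Pi_1\cdot\supp\nu_x$. Some such condition is necessary: if weights and data are integers and $f_1$ vanishes on $\mathbb Z$, then $M=0$.

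Two questions remain open. We do not determine the fluctuations of $\E[\tr h(M)\,|\,\mathcal G]$ for deep networks that are not sparse, and we have no matching upper tail bound for infinite L\'evy measures.

\subsection{Related work}

For one layer of light-tailed weights, the global law was obtained by Pennington and Worah \cite{PW} in the Gaussian case, by Louart, Liao and Couillet \cite{LLC} for deterministic data, and by Benigni and P\'ech\'e \cite{BP} for more general entries. The last paper also treats several layers when the activation has no linear component. Fan and Wang \cite{FW} found the limit for deep Gaussian networks, and Chouard \cite{Cho} made it quantitative. The closest work to ours is \cite{GP}, which uses Fourier expansions and traffic probability. We know of no earlier global law for deep networks with heavy-tailed weights. Such networks have been studied for a fixed number of inputs, where they have stable limits; see for example \cite{JLLY,FFP}.

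For matrices with independent heavy-tailed entries, the global law is due to Ben Arous and Guionnet \cite{BAG}. The description of limiting spectra by random trees comes from Bordenave and Lelarge \cite{BL} and Bordenave, Caputo and Chafa\"i \cite{BCC}, and Jung \cite{Jung} extended it to general triples. Gaussian fluctuations on the square-root scale were proved by Shcherbina and Tirozzi \cite{ST} for sparse graphs, and by Benaych-Georges, Guionnet and Male \cite{BGM} for heavy-tailed Wigner matrices. We follow \cite{BGM} in computing a martingale variance from two partially resampled copies of the matrix.

Two further tools are borrowed. Lindeberg replacement was applied to resolvents by Chatterjee \cite{Cha}, to the comparison of sparse and dense models by Korada and Montanari \cite{KM}, and layer by layer to the output of a network in \cite{GKR}. The passage from $\Sigma$ to $M$ in Lemma~\ref{lem:cov} is an entrywise version of the argument of Bai and Zhou \cite{BZ}.

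\subsection{Outline of proofs}

In a sparse network, a feature depends on boundedly many inputs, up to a small proportion of exceptions. The population kernel is then a local function of a graph that looks like a tree, and the global law follows from local convergence.

To reach the general case, we first make the activations smooth and the data bounded. The trace of the resolvent is then a function of each weight of the last layer with bounded oscillation and three bounded derivatives. Up to an error $o(1/m)$, the expectation of such a function depends on the law of the weight only through the triple. Every triple, including its Gaussian part, can be approximated by that of a sparse layer, so we may take the last layer to be sparse. A weight of layer $L-1$ now influences only a few features, and the argument can be repeated. The order of the replacements matters, because the accuracy needed in one layer depends on the sparse layers already chosen above it.

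The comparison applies to smooth functions of the diagonal entries of several resolvents at once. The conditional variances in the martingale decomposition of $\tr h(M)$ can be expressed through such functions, which leads to Theorem~\ref{main2}. Finally, large eigenvalues come from inputs with many descendants, so Theorem~\ref{main3} reduces to a large deviation estimate for a branching process.

\subsection{Overview}

Section~\ref{sec:obs} proves Theorem~\ref{main1}, assuming two comparison estimates that are established in Section~\ref{sec:comp}. Theorem~\ref{main2} is proved in Section~\ref{sec:clt} and Theorem~\ref{main3} in Section~\ref{sec:tails}. The constants $c,C>0$ do not depend on $m$ and may change from line to line.

\section{Convergence of resolvent observables}\label{sec:obs}

In this section we prove a law of large numbers for functions of the diagonal of the resolvent, and deduce the global law from it.

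\subsection{Preliminaries}

To treat $M$ and $\Sigma$ together, we regard the activity of a neuron as a function on a probability space $\Omega$. In the \emph{empirical case}, $\Omega=[m]$ with the uniform measure and $y^{(0)}_k(j)=X_{kj}$. In the \emph{population case}, $\Omega=(\R^{n_0},\nu_x^{\otimes n_0})$ and $y_k^{(0)}=x_k$ is the $k$th coordinate. In both cases,
\[
y_i^{(\ell)}=f_\ell\Big(\sum_kW^{(\ell)}_{ik}y_k^{(\ell-1)}\Big),
\]
and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. The symbol $\E$ refers to the weights and to $X$. Neurons in layers $0$ and $L$ are called \emph{inputs} and \emph{outputs}. By Assumption~\ref{hyp3}, $y_i^{(\ell)}\in L^q$ for $\ell<L$, and $y_i:=y_i^{(L)}\in L^2$.

Define $T\colon L^2(\Omega)\to\R^p$ by $(Tu)_i=\langle y_i,u\rangle$, so that $TT^*$ is $M$ or $\Sigma$. For $t>0$, let
\[
H=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad R_t=(1+tH^2)^{-1}=(1+tTT^*)^{-1}\oplus(1+tT^*T)^{-1}.
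\]
In the empirical case, $T=Y^{(L)}/\sqrt m$ in the natural orthonormal basis, and $R_t$ is indexed by $[p+m]$. For $I\subset[p]$, we write $R_t^I$ for the same operator after the $y_i$ with $i\notin I$ have been set to zero.

\begin{defn}[Observables]
An \emph{observable} is a quantity of the form
\[
\Psi=\frac1p\sum_{i\in I_0}\varphi\big((R^{I_1}_{t_1})_{ii},\dots,(R^{I_r}_{t_r})_{ii}\big)
\qquad\text{or, in the empirical case,}\qquad
\Psi=\frac1m\sum_{j=1}^m\varphi\big((R_t)_{p+j,p+j}\big).
\]
Here $\varphi$ is a fixed smooth function, the parameters $t,t_l>0$ are fixed, and the $I_l\subset[p]$ are intervals whose endpoints, divided by $p$, converge.
\end{defn}

We denote the trace norm by $\trn{\cdot}$.

\begin{lem}\label{lem:pert}
For two families $(y_i)$ and $(y_i')$ in $L^2(\Omega)$,
\[
\trn{R_t-R_t'}\le4\rank(T-T'),\qquad\trn{R_t-R_t'}\le C_t\sum_{i=1}^p\big(1\wedge\|y_i-y_i'\|_2\big).
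\]
Up to a constant factor, the same bounds hold for $m|\Psi-\Psi'|$, for every observable $\Psi$.
\end{lem}

\begin{proof}
The operator $R_t$ is the average of the contractions $(1\pm\mathrm i\sqrt tH)^{-1}$. The resolvent identity gives the first bound, as well as $\trn{R_t-R_t'}\le\sqrt t\,\trn{H-H'}$. Changing one $y_i$ at a time and using the better of these two estimates gives the second bound. For observables, use $\sum_i|A_{ii}|\le\trn A$ and the fact that $\varphi$ is Lipschitz on $[0,1]^r$.
\end{proof}

We call a network \emph{regular} if its data are bounded and all its activations are in $C_c^\infty(\R)$, and \emph{sparse} if all its layers are sparse. The following is the main result of this section.

\begin{prop}\label{prop:obs}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, every observable converges in probability to a constant. Given $\eps>0$ and finitely many observables, there is a regular sparse network with the same widths whose limits are within $\eps$ of these constants.
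\end{prop}

\subsection{The limit for sparse networks}\label{sec:sparse}

The nonzero weights of a sparse network form a weighted graph on the neurons, with edges directed towards the outputs. We speak of ancestors and descendants accordingly, and measure distances without regard to direction. Consider the multitype Galton--Watson tree in which a vertex of layer $\ell$ has:
\begin{itemize}
\item new neighbors in layer $\ell-1$, if $\ell\ge1$, whose weights form a Poisson process of intensity $\Pi_\ell$;
\item new neighbors in layer $\ell+1$, if $\ell<L$, whose weights form a Poisson process of intensity $(\gamma_{\ell+1}/\gamma_\ell)\Pi_{\ell+1}$.
\end{itemize}
Explore the graph up to a fixed distance from two given neurons. The numbers of new neighbors are binomial with converging means, the probability of meeting a vertex twice tends to zero, and the nonzero weights have fixed laws. Hence the two balls converge in total variation to balls in two independent trees, and their sizes have bounded moments of all orders. Call a function of the weighted ball of fixed radius around a neuron a \emph{local function}. Computing two moments, we see that the average of a bounded local function over a layer converges in probability to its expectation on the tree. All this remains true if the layers are split into finitely many classes with converging proportions.

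Suppose that the network is also regular. Let $d_i$ be the number of outputs that share an input ancestor with the output $i$. For $D\ge1$, put
\begin{equation}\label{trunc}
y_i^D=(y_i-\bar y_i)\one_{\{d_i\le D\}},\qquad S^D_{ij}=\int y_i^Dy_j^D\,d\nu_x^{\otimes n_0},
\end{equation}
where $\bar y_i$ is the population mean of $y_i$. The matrix $S^D$ has bounded entries and at most $D$ nonzero entries per row, so $\|S^D\|\le CD$. The same formulas define a bounded operator on the outputs of the tree rooted in layer $L$. Let $\rho_D$ be its expected spectral measure at the root.

\begin{lem}\label{lem:sparse}
In a regular sparse network, every observable converges in probability to a constant. Moreover $\rho=\lim_D\rho_D$ exists, and $\hat\mu_\Sigma\to\rho$ and $\hat\mu_M\to\MP\boxtimes\rho$ weakly in probability. The empirical variance of $((R_t)_{p+j,p+j})_{j\le m}$ tends to zero in probability.
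\end{lem}

The proof uses the following estimate on sample covariance matrices.

\begin{lem}\label{lem:cov}
Let $z_1,\dots,z_m\in\R^p$ be i.i.d.\ and centered, with covariance $S$. Assume that $p\le\kappa m$, that $\|S\|\le\kappa$, and that $\var(z_1^\top Az_1)\le\kappa\|A\|_{\mathrm{HS}}^2$ for all symmetric $A$. Let $G=(1+\frac tm\sum_jz_jz_j^\top)^{-1}$, let $G_j$ be the same matrix without the $j$th summand, and set $s_j=(1+\frac tmz_j^\top G_jz_j)^{-1}$. If $s\in(0,1]$ solves $s+\frac1m\tr[tsS(1+tsS)^{-1}]=1$, then for all unit vectors $u,v$,
\[
\E\big|u^\top\big(G-(1+tsS)^{-1}\big)v\big|+\E|s_j-s|\le C_{\kappa,t}\,m^{-1/2}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By Lemma~\ref{lem:pert}, replacing $y_i$ by $y_i^D$ changes an observable by at most $C(1+\#\{i:d_i>D\})/m$. The tree is locally finite, so the expectation of this error vanishes as $m\to\infty$ and then $D\to\infty$. The first moments of all the spectral measures involved are bounded, and $\MP\boxtimes\rho$ is continuous in $\rho$. It is therefore enough to prove the assertions for the family $(y^D_i)$, with $\rho_D$ in place of $\rho$.

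Diagonal entries of polynomials in $S^D$ are bounded local functions. Since $\|S^D\|\le CD$, polynomial approximation shows that $\hat\mu_{S^D}\to\rho_D$ and that all population observables converge.

For the empirical case, condition on the weights, and let $z_j$ be the vector $(y_i^D)_i$ evaluated at the $j$th sample. Its coordinates are bounded and have a dependency graph of degree at most $D$. For symmetric $A$,
\[
\var(z_1^\top Az_1)=2\tr(AS^DAS^D)+\sum_{i,j,k,l}A_{ij}A_{kl}\,\kappa_{ijkl},
\]
where $\kappa_{ijkl}$ is the joint cumulant of four coordinates. It is bounded, and it vanishes unless $\{i,j,k,l\}$ is connected in the dependency graph. Each pair $(i,j)$ belongs to at most $C_D$ connected quadruples, so the variance is at most $C_D\|A\|^2_{\mathrm{HS}}$. Thus Lemma~\ref{lem:cov} applies, also after restriction to any of the intervals $I_l$.

The parameter $s$ in that lemma converges in probability to a constant, because the spectral measure of the restricted covariance converges. Each empirical observable of the first kind is therefore within $o(1)$, in probability, of a population observable in which the $t_l$ are multiplied by constants. Taking the normalized trace gives \eqref{MP}. Finally, $(R_t)_{p+j,p+j}=s_j$ by the Schur complement formula, which proves the assertions on the columns.
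\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Taking $A=vv^\top$ shows that $\E(v^\top z_1)^4\le C$. We have
\[
G=G_j-\tfrac tms_jG_jz_jz_j^\top G_j,\qquad Gz_j=s_jG_jz_j .
\]
By the Efron--Stein inequality, $\var(v^\top Gv)\le t^2m^{-2}\sum_j\E(v^\top G_jz_j)^4\le C/m$. Polarization gives the same bound for $u^\top Gv$, and diagonalizing $S$ gives it for $m^{-1}\tr SG$. Put $\bar s=(1+\frac tm\E\tr SG)^{-1}$. Since $|\tr S(G-G_j)|\le\kappa$, the hypothesis on quadratic forms yields $\E(s_j-\bar s)^2\le C/m$. By H\"older's inequality,
\[
1-\E G=t\,\E[s_1G_1z_1z_1^\top]=t\bar s\,\E[G_1]S+O(m^{-1/2})
\]
in operator norm. Also $\|\E G-\E G_1\|\le C/m$. Hence $\|\E G-(1+t\bar sS)^{-1}\|\le Cm^{-1/2}$. Inserting this in the definition of $\bar s$, we find that $\bar s$ solves the equation for $s$ up to $O(m^{-1/2})$. The left side of that equation has slope at least one, so $|\bar s-s|\le Cm^{-1/2}$.
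\end{proof}

\subsection{Proof of the global law}

We now state the two comparison estimates, whose proofs are postponed to Section~\ref{sec:comp}.

\begin{lem}[Smoothing]\label{lem:smooth}
Let Assumptions~\ref{hyp1}--\ref{hyp3} hold and let $\eps>0$. There is a regular network with the same weights and entrywise truncated data whose outputs $\tilde y_i$ satisfy
\[
\limsup_m\E\big[1\wedge\|y_1-\tilde y_1\|_2\big]\le\eps
\]
in both the empirical and the population case. Moreover, $\|y_1\|_2$ is tight, and $\limsup_m\E\|y_1^{(\ell)}\|_q^a<\infty$ for $\ell<L$.
\end{lem}

\begin{lem}[Replacement]\label{lem:repl}
Consider a regular network satisfying Assumptions~\ref{hyp1} and~\ref{hyp2}, finitely many observables $\Psi$, and $\eps>0$. There is a sparse network with the same widths, activations and data whose corresponding observables $\Psi_\ast$ satisfy
\[
\limsup_m\big(|\E\Psi-\E\Psi_\ast|+|\E\Psi^2-\E\Psi_\ast^2|\big)\le\eps .
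\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
The outputs are exchangeable, so Lemmas~\ref{lem:pert} and~\ref{lem:smooth} approximate each observable in $L^1$ by that of a regular network. Observables are bounded. By Lemmas~\ref{lem:repl} and~\ref{lem:sparse}, for every $\eps>0$ there is thus a regular sparse network, with limit $c_\eps$, such that
\[
\limsup_m\big(|\E\Psi-c_\eps|+|\E\Psi^2-c_\eps^2|\big)\le\eps .
\]
One network can be used for finitely many observables. Letting $\eps\to0$ shows that $\E\Psi$ converges and that $\var\Psi\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
By Proposition~\ref{prop:obs}, $g_{\hat\mu_M}(t)$ and $g_{\hat\mu_\Sigma}(t)$ converge in probability for every $t>0$. Jensen's inequality gives
\begin{equation}\label{lower}
(R_t)_{ii}\ge(1+t\|y_i\|_2^2)^{-1},\qquad i\le p .
\end{equation}
As $\|y_1\|_2$ is tight, both limits tend to one as $t\downarrow0$. So $\hat\mu_M$ and $\hat\mu_\Sigma$ converge weakly in probability to probability measures $\mu$ and $\rho$. Applying the second part of the proposition to more and more rational values of $t$, we obtain regular sparse networks whose limiting measures converge weakly to $\mu$ and $\rho$. By Lemma~\ref{lem:sparse} and continuity, $\mu=\MP\boxtimes\rho$.

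If two sequences of weight laws satisfy the assumptions with the same triples, then so does the sequence that alternates between them. They therefore have the same limit.

If $L=1$, changing one row of $W^{(1)}$ or one column of $X$ changes $g_{\hat\mu_M}(t)$ by at most $4/p$, by Lemma~\ref{lem:pert}. As in \cite[Section~5]{GP}, the bounded differences inequality and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

We record one more consequence. The average of $(R_t)_{p+j,p+j}$ over $j$ equals $1-\frac pm+\frac pmg_{\hat\mu_M}(t)$, which tends to $s(t)$. The empirical variance of these entries is a function of two observables. It tends to zero for regular sparse networks, hence in general by Proposition~\ref{prop:obs}. Since the samples are exchangeable,
\begin{equation}\label{columns}
(R_t)_{p+1,p+1}\to s(t)>0\quad\text{in probability.}
\end{equation}

\section{Comparison estimates}\label{sec:comp}

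This section proves Lemmas~\ref{lem:smooth} and~\ref{lem:repl}. When a layer $\ell$ is fixed, we write $n=n_{\ell-1}$ and $W_k=W^{(\ell)}_{1k}$.

\subsection{Smoothing of the activations}

We begin with a moment bound for one row of weights.

\begin{lem}\label{lem:sum}
Let $\xi_1,\dots,\xi_n$ be bounded i.i.d.\ variables and let $v_1,\dots,v_n\in L^q(\Omega)$ be deterministic. Then
\[
\E\Big\|\sum_k\xi_kv_k\Big\|_q^a\le C_{q}\big(n\E|\xi_1|^a+|n\E\xi_1|^a\big)\,\frac1n\sum_k\|v_k\|_q^a .
\]
\end{lem}

\begin{proof}
For $a\le1$, use the subadditivity of $r\mapsto r^a$. For $a>1$, the mean of the sum is bounded by Jensen's inequality. We symmetrize the centered part with independent signs $\epsilon_k$. The inequalities of Khintchine and Minkowski give
\[
\E_\epsilon\Big\|\sum_k\epsilon_k\xi_kv_k\Big\|_q^a\le C\Big\|\sum_k\xi_k^2v_k^2\Big\|_{q/2}^{a/2}\le C\Big(\sum_k\xi_k^2\|v_k\|_q^2\Big)^{a/2}\le C\sum_k|\xi_k|^a\|v_k\|_q^a .\qedhere
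\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We show by induction on $\ell<L$ that $\limsup_m\E\|y_1^{(\ell)}-\tilde y_1^{(\ell)}\|_q^a$ can be made arbitrarily small, in both cases at once, by a regular choice of the data and of the first $\ell$ activations. For $\ell=0$ it suffices to truncate the data, since $a\le q$. Assume the claim for $\ell-1$, where $1\le\ell\le L$, and write
\[
v_k=y_k^{(\ell-1)},\qquad\tilde v_k=\tilde y_k^{(\ell-1)},\qquad z=\sum_kW_kv_k,\qquad\tilde z=\sum_kW_k\tilde v_k .
\]
As $\tilde v_k$ is bounded, $\limsup_m\E\|v_1\|_q^a<\infty$. For $K\ge1$, let $\xi_k=W_k\one_{\{|W_k|\le K\}}$. By \eqref{triple} and Assumption~\ref{hyp3}(b), the quantities $n\E|\xi_1|^a$, $n\E\xi_1^2$ and $|n\E\xi_1|$ are bounded by a constant $C_K$. Lemma~\ref{lem:sum}, applied conditionally on the earlier layers, gives
\begin{equation}\label{small}
\E\Big\|\sum_k\xi_k(v_k-\tilde v_k)\Big\|_q^a\le C_K\,\E\|v_1-\tilde v_1\|_q^a .
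\end{equation}

\emph{Step 1: the large values of $z$ are negligible.} Let $\vartheta(r)=\min(r,r^\beta)^a$, with the convention $0^0=1$. This function is nondecreasing and satisfies $\vartheta(r+r')\le4\vartheta(r)+4\vartheta(r')$. Put $u_A=(|z|-A)_+$. We claim that
\begin{equation}\label{equi}
\lim_{A\to\infty}\limsup_m\E\,\vartheta(\|u_A\|_q)=0 .
\end{equation}
Let $J$ be the number of $k$ with $|W_k|>K$. Then $\E[J^2\,|\,W_k]\le C$ uniformly in $K\ge1$, so for large $m$,
\[
\E\,\vartheta\Big(\Big\|\sum_k(W_k-\xi_k)v_k\Big\|_q\Big)
\le\E\Big[J^2\sum_k\one_{\{|W_k|>K\}}|W_k|^{a\beta}\|v_k\|_q^{a\beta}\Big]
\le Cn\,\E\big[|W_1|^{a\beta}\one_{\{|W_1|>K\}}\big].
\]
Set $z'=\sum_k\xi_k\tilde v_k$. Choosing first $K$ and then $\tilde v$, and using \eqref{small}, we can make $\limsup_m\E\,\vartheta(\|z-z'\|_q)$ arbitrarily small. Given the earlier layers, the value of $z'$ at any point of $\Omega$ is a sum of independent, uniformly bounded variables, and it has bounded mean and variance. By Bernstein's inequality, $\sup_m\E\|z'\|_{2q}^{2q}<\infty$. Since $\|u_A\|_q\le\|z-z'\|_q+\|z'\|_{2q}^2/A$, this proves \eqref{equi}.

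\emph{Step 2: choice of the activation.} For $A\ge1$, choose $\tilde f\in C_c^\infty(\R)$ with $|\tilde f|\le|f_\ell|+1$ on $\R$ and $|\tilde f-f_\ell|\le1/A$ on $[-2A,2A]$. Where $|z|>2A$, we have $u_A\ge\max(1,|z|/2)$. The growth bounds therefore give
\[
\|f_\ell(z)-\tilde f(z)\|_q^a\le C\big(A^{-a}+\vartheta(\|u_A\|_q)\big)\quad(\ell<L),\qquad
\|f_L(z)-\tilde f(z)\|_2\le A^{-1}+C\|u_A\|_q^{q/2}.
\]
By \eqref{equi}, we can fix $A$ so that the first quantity is small in expectation or, if $\ell=L$, so that the second is small in probability. The function $\tilde f$ is now fixed, bounded and Lipschitz, and \eqref{small} yields
\[
\E\|\tilde f(z)-\tilde f(\tilde z)\|_q^a\le C_A\big(n\PP(|W_1|>K)+C_K\E\|v_1-\tilde v_1\|_q^a\big).
\]
A new choice of $K$, and then of $\tilde v$, makes this small. This completes the induction and proves the estimate for $\ell=L$. Tightness of $\|y_1\|_2$ follows because $\tilde y_1$ is bounded.
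\end{proof}

\subsection{Replacement of the weights}

Let $\mathcal B$ be the set of $\psi\in C^3(\R)$ such that $|\psi-\psi(0)|$, $|\psi'|$, $|\psi''|$ and $|\psi'''|$ are bounded by one. On this class, any weight can be imitated by a sparse one.

\begin{lem}\label{lem:gen}
Under Assumption~\ref{hyp2}, for each $\eta>0$ there is a finite, finitely supported measure $\Pi$ on $\R\setminus\{0\}$ such that
\[
\limsup_m\,\sup_{\psi\in\mathcal B}\Big|n\,\E[\psi(W_1)-\psi(0)]-\int(\psi-\psi(0))\,d\Pi\Big|\le\eta .
\]
\end{lem}

\begin{proof}
Write $\psi(w)-\psi(0)=\psi'(0)\tau(w)+r_\psi(w)(w^2\wedge1)$, where $r_\psi(w)=\int_0^1(1-u)\psi''(uw)\,du$ for $|w|\le1$. The functions $r_\psi$ are bounded by $2$ and $1$-Lipschitz on $\R$. Weak convergence is uniform on such a class. If $\Gamma$ denotes the limiting measure in \eqref{triple}, it follows that
\[
n\,\E[\psi(W_1)-\psi(0)]\to b_\ell\psi'(0)+\int r_\psi\,d\Gamma\qquad\text{uniformly on }\mathcal B .
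\]
Choose a finitely supported measure $\Gamma'$, with no atom at $0$, such that $\sup_\psi|\int r_\psi\,d(\Gamma-\Gamma')|\le\eta/2$. Put $\Pi'=(w^2\wedge1)^{-1}\Gamma'$ and $b'=b_\ell-\int\tau\,d\Pi'$. For $\eps\in(0,1)$, let $\Pi=\Pi'+\eps^{-1}|b'|\,\delta_{\eps\operatorname{sgn}b'}$. Then $\int\tau\,d\Pi=b_\ell$, and $(w^2\wedge1)\Pi-\Gamma'$ has mass $\eps|b'|$. It remains to take $\eps$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repl}]
We replace the layers in the order $L,L-1,\dots,1$. Suppose that layers $\ell+1,\dots,L$ are already sparse, with finitely supported L\'evy measures. The constants below may depend on these measures, but not on the weights of layers $1,\dots,\ell$.

Fix a weight $w=W^{(\ell)}_{ik}$. For a neuron $v$, let $N_v$ be the number of directed paths of nonzero weights from neuron $i$ of layer $\ell$ to $v$, counting the empty path if $v=i$. Let $N$ be the sum of $N_v$ over the outputs. Then $N$ depends only on the layers above $\ell$. It is at most a fixed power of the number of descendants of $i$, so $\E N^3\le C$. We claim that the activity of $v$ satisfies, everywhere on $\Omega$ and for all $w$,
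\[
|\partial_w^ry_v|\le CN_v^r,\qquad r=1,2,3 .
\]
In layer $\ell$ this holds because $y_k^{(\ell-1)}$ and the derivatives of $f_\ell$ are bounded. If it holds in one layer, then the $r$th derivative of the preactivation of a neuron $v$ in the next layer is at most $C\sum_{u\to v}N_u^r\le CN_v^r$. The chain rule then gives the claim for $v$.

It follows that $\trn{\partial_w^rH}\le CN^r$. We differentiate $(1\pm\mathrm i\sqrt tH)^{-1}$ and bound the resolvent factors in operator norm. This gives $\trn{\partial_w^rR_t^I}\le CN^r$, and thus $|\partial_w^r\Psi|\le CN^r/m$. Moreover, at most $N$ outputs depend on $w$, so $|\Psi(w)-\Psi(0)|\le CN/m$ by Lemma~\ref{lem:pert}. Since $\Psi$ is bounded, both $\Psi$ and $\Psi^2$, as functions of $w$, belong to $(CN^3/m)\mathcal B$.

Take $\Pi$ from Lemma~\ref{lem:gen}, and replace the weights of layer $\ell$, one at a time, by independent sparse weights with L\'evy measure $\Pi$. Conditioning on all the other variables, we see that for large $m$ each replacement changes $\E\Psi$ and $\E\Psi^2$ by at most $(C\E N^3/m)(2\eta/n)$. There are $n_\ell n$ replacements, so the total change is at most $C\eta$, where $C$ does not depend on $\eta$. We choose $\eta$ with $C\eta\le\eps/(2L)$ and pass to layer $\ell-1$.
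\end{proof}

\subsection{Pure jump layers}\label{sec:canon}

Since our limits depend only on the triples, we may choose convenient weights when studying them. For a pure jump layer, we call \emph{canonical} the weights whose law is $n^{-1}\Pi_\ell$ on $\{|w|>\delta_m\}$, with the remaining mass at $0$. Here $\delta_m\to0$ slowly enough that $\Pi_\ell(|w|>\delta_m)\le n$, and $\delta_m=0$ if $\Pi_\ell$ is finite. These weights have the given triple. By Fatou's lemma, Assumption~\ref{hyp3}(b) implies
\[
\int_{|w|\le1}|w|^a\,d\Pi_\ell+\int_{|w|>1}|w|^{a\beta}\,d\Pi_\ell<\infty,
\]
so they satisfy that assumption as well.

Condition a row of canonical weights on $\max_k|W_k|\le\delta$, where $\delta<1$. Its entries remain i.i.d., with $\limsup_m n\E|W_1|^a\le\int_{|w|\le\delta}|w|^a\,d\Pi_\ell$ and $n\E W_1\to b_\ell-\int_{|w|>\delta}\tau\,d\Pi_\ell$. Both right sides vanish as $\delta\downarrow0$. By Lemma~\ref{lem:sum}, there is a function $\kappa(\delta)\to0$ such that, for $m\ge m_0(\delta)$ and all deterministic $v_k$,
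\begin{equation}\label{nojump}
\E\Big[\Big\|\sum_kW_kv_k\Big\|_q^a\,\Big|\,\max_k|W_k|\le\delta\Big]\le\kappa(\delta)\,\frac1n\sum_k\|v_k\|_q^a .
\end{equation}

\section{Gaussian fluctuations of linear statistics}\label{sec:clt}

This section proves Theorem~\ref{main2}. We work in the empirical case, assume without loss of generality that $h(0)=0$, and write $F=\tr h(M)$.

\subsection{Preliminaries on martingale increments}

For $i\in[p+m]$, let $\Delta_i$ be $F$ minus its value after row and column $i$ of $H$ have been set to zero. This operation subtracts a nonnegative matrix of rank at most one from $T^*T$ if $i\le p$, and from $TT^*$ if $i>p$. By interlacing, there is an indicator function $\zeta_i$ of finitely many intervals, independent of $h$, such that
\begin{equation}\label{shift}
\Delta_i=\int_0^\infty h'\zeta_i,\qquad\int_0^\infty\zeta_i=(H^2)_{ii},\qquad\int_0^\infty\frac{t\,\zeta_i(x)}{1+tx}\,dx=-\log(R_t)_{ii}.
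\end{equation}
The last two identities come from the test functions $x$ and $\log(1+tx)$, together with Cramer's rule. In particular, $|\Delta_i|\le\|h'\|_{L^1}$.

The differences $(x+\eta)^{-1}-(x+\eta')^{-1}$ with $\eta,\eta'>0$ span a dense subspace of $L^1(0,\infty)$. Indeed, if $g\in L^\infty$ annihilates them, then $\int g(x)(x+\eta)^{-2}dx=0$ for all $\eta$. Since $(x+\eta)^{-2}=\int_0^\infty ue^{-u(x+\eta)}du$, two applications of the uniqueness of Laplace transforms give $g=0$. Hence, for every $\eps>0$, there are $c_l\in\R$ and $t_l>0$, depending only on $h$ and $\eps$, such that
\begin{equation}\label{logapprox}
\Big|\Delta_i-\sum_{l=1}^rc_l\log(R_{t_l})_{ii}\Big|\le\eps\qquad\text{for all }i .
\end{equation}

We first show that the data do not contribute. By \eqref{columns} and \eqref{logapprox}, the bounded variable $\Delta_{p+1}$ converges in probability to a constant $\Delta_\infty$. Let $\mathcal W$ be generated by all the weights. As $F-\Delta_{p+j}$ does not depend on the $j$th sample, the Efron--Stein inequality gives
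\[
\E\var(F\,|\,\mathcal W)\le m\,\E(\Delta_{p+1}-\Delta_\infty)^2=o(p).
\]
For any $\sigma$-field $\mathcal G'\subset\mathcal W$, condition $F-\E[F\,|\,\mathcal W]$ on $X$ and $\mathcal G'$. By Jensen's inequality,
\begin{equation}\label{data}
\E\big(\E[F\,|\,X,\mathcal G']-\E[F\,|\,\mathcal G']\big)^2=o(p).
\end{equation}

The weights are handled by the martingale central limit theorem \cite[Theorem~35.12]{Bil}. It states that a sum of martingale differences converges to $\mathcal N(0,V)$ if the sum of the conditional variances tends to the constant $V$ in probability and the sum of the third absolute moments tends to zero. Let $\xi_1,\dots,\xi_N$ be independent of each other and of a $\sigma$-field $\mathcal F_0$, with $N\le Cp$. Let $\E_k$ be the conditional expectation given $\mathcal F_k=\sigma(\mathcal F_0,\xi_1,\dots,\xi_k)$. For $\mathcal F_N$-measurable variables $U=(U_k)_{k\le N}$, put
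\[
Q(U)=\frac1p\sum_k\E_{k-1}(\E_kU_k-\E_{k-1}U_k)^2=\frac1p\sum_k\big(\E_{k-1}(\E_kU_k)^2-(\E_{k-1}U_k)^2\big).
\]
By the Cauchy--Schwarz inequality, for families with bounded second moments,
\begin{equation}\label{Qcont}
\E|Q(U)-Q(\tilde U)|\le C\Big(\frac1p\sum_k\E(U_k-\tilde U_k)^2\Big)^{1/2}.
\end{equation}

\begin{lem}\label{lem:Q}
Suppose that $|U_k|\le C$, and that resampling any one $\xi_j$ changes $U$ into a family $U'$ with $\E(\sum_k|U_k-U_k'|)^2\le C$. Then $\E(Q(U)-\E_0Q(U))^2=O(1/p)$.
\end{lem}

\begin{proof}
Replace $\xi_j$ by an independent copy $\xi_j'$. The terms of $pQ(U)$ with $k\le j$ do not change. For $k>j$, the $k$th term changes by at most $Ce_k$, where $e_k=\E[|U_k-U_k'|\,|\,\mathcal F_{k-1},\xi_j']$. By the tower property,
\[
\E\Big(\sum_ke_k\Big)^2\le2\sum_k\E\Big[e_k\sum_{l\ge k}|U_l-U_l'|\Big]\le2\,\E\Big[\sum_ke_k\sum_l|U_l-U_l'|\Big].
\]
The Cauchy--Schwarz inequality gives $\E(\sum_ke_k)^2\le C$. We conclude by the Efron--Stein inequality, applied conditionally on $\mathcal F_0$.
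\end{proof}

\subsection{The contribution of the last layer}

\begin{proof}[Proof of Theorem~\ref{main2}(a)]
Let $\mathcal F_0=\sigma(X,\mathcal G)$, and let $\xi_k$ be the $k$th row of $W^{(L)}$. Since $F-\Delta_k$ does not depend on $\xi_k$,
\begin{equation}\label{mart}
F-\E_0F=\sum_k(\E_k-\E_{k-1})\Delta_k .
\end{equation}
The increments are bounded. In view of \eqref{data}, it suffices to show that $Q(\Delta)$ converges in $L^1$ to a constant. By \eqref{lower}, \eqref{logapprox} and the tightness of $\|y_1\|_2$, we can approximate $\Delta_k$ in $L^2$, for all large $m$, by
\[
U_k=\varphi\big((R_{t_1})_{kk},\dots,(R_{t_r})_{kk}\big),
\]
where $\varphi$ is smooth and $|\varphi|\le\|h'\|_{L^1}+1$. By \eqref{Qcont}, it is enough to consider $Q(U)$. Resampling one $\xi_j$ changes one output, so $\sum_k|U_k-U_k'|\le C$ by Lemma~\ref{lem:pert}. Lemma~\ref{lem:Q} then reduces the problem to the convergence of
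\[
\E_0Q(U)=\frac1p\sum_k\big(\E_0(\E_kU_k)^2-\E_0(\E_{k-1}U_k)^2\big).
\]

Let $k=\lceil up\rceil$ with $u\in(0,1)$. By exchangeability of the rows $k,\dots,p$,
\[
\E_{k-1}U_k=\E_{k-1}\Big[\frac1{p-k+1}\sum_{i\ge k}U_i\Big],
\]
which converges in probability to a constant by Proposition~\ref{prop:obs}. For the other term, add $p-k$ new outputs with independent rows of weights. Let $U_i^*$ be defined like $U_i$, from the first $k$ old outputs and the new ones. By exchangeability of the first $k$ rows,
\[
\E_0(\E_kU_k)^2=\E_0[U_kU_k^*]=\E_0\Big[\frac1k\sum_{i\le k}U_iU_i^*\Big].
\]
If the new outputs are listed first, the two copies occupy two intervals whose intersection consists of the $k$ common outputs. Up to a converging factor, the last average is thus an observable of the network with $2p-k$ outputs. By Proposition~\ref{prop:obs} it converges to a constant. Bounded convergence in $u$ shows that $\E_0Q(U)$ converges in $L^1$ to a constant.

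As in the proof of Theorem~\ref{main1}, alternating between two sequences of weights shows that $V(h)$ depends only on the triples.
\end{proof}

\begin{cor}\label{cor:moments}
Let $L=1$, let Assumptions~\ref{hyp1}--\ref{hyp3} hold, and suppose that $\E\tr M^k=O(p)$ for every $k$. Then Theorem~\ref{main2}(a) also holds for $h(x)=x^k$. This applies under the assumptions of \cite[Theorem~1.4]{GP}, which states that $p^{-1}\E\tr M^k$ converges.
\end{cor}

\begin{proof}
Convexity of $B\mapsto\tr B^{k+1}$ on nonnegative matrices gives $\int x^k\zeta_i\le(H^{2k+2})_{ii}$. Let $h_A(x)=(x\wedge A)^k$. By \eqref{shift}, the quantity $\Delta_i$ associated with $h-h_A$ lies between $0$ and $kA^{-1}(H^{2k+2})_{ii}$. The Efron--Stein inequality, over the rows of $W^{(1)}$ and the columns of $X$, gives
\[
\var\tr(h-h_A)(M)\le k^2A^{-2}\,\E\tr H^{4k+4}\le CpA^{-2}.
\]
Apply the theorem to $h_A$ and let $A\to\infty$.
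\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}(b)]
Let $\mathcal A_i$ be the event that $\xi_i$ belongs to a given set, and let $\theta=\PP(\mathcal A_i)$. The variable $\sum_i(\one_{\mathcal A_i}-\theta)$ is independent of $\mathcal G$ and has variance at most $p\theta$. Its covariance with $F$ is $p\theta(\E[\Delta_1|\mathcal A_1]-\E\Delta_1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hajek}
p^{-1}\E\big(F-\E[F\,|\,\mathcal G]\big)^2\ge\theta\,\big(\E\Delta_1-\E[\Delta_1\,|\,\mathcal A_1]\big)^2 .
\end{equation}

We first check that $\liminf_m\E\Delta_1>0$. We have $\E[1-(R_1)_{11}]\to1-g_\mu(1)>0$, and $M_{11}$ is tight. Hence there are $c,K>0$ such that, for large $m$, the event $\{-\log(R_1)_{11}\ge2c,\ M_{11}\le K\}$ has probability at least $c$. On this event, \eqref{shift} gives $\int_0^{K/c}\zeta_1\ge c$. As $h'>0$ almost everywhere, $\Delta_1$ is bounded below there by a positive constant. It is nonnegative everywhere.

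On the other hand, $\Delta_1\le\omega(M_{11})$, where $\omega(r)=\sup_{|B|\le r}\int_Bh'$ is bounded and tends to zero with $r$. By \eqref{hajek}, it suffices to find, for every $\eps>0$, events with $\liminf_m\theta>0$ and $\limsup_m\PP(M_{11}>\eps\,|\,\mathcal A_1)\le\eps$.

Suppose that the last layer is pure jump, and take its weights to be canonical. Subtracting $f_L(0)$ from $f_L$ changes $T$ by rank at most one, hence $F$ by at most $\|h'\|_{L^1}$. This affects neither $\mu$ nor $V(h)$, so we assume $f_L(0)=0$. Take $\mathcal A_1=\{\max_k|W^{(L)}_{1k}|\le\delta\}$, whose probability tends to $\exp(-\Pi_L(|w|>\delta))>0$. For every $\eta>0$ we have $f_L(z)^2\le\eta+C_\eta|z|^q$. Together with \eqref{nojump} and Lemma~\ref{lem:smooth}, this gives the required bound for small $\delta$.

In the second case, fix $\delta$ with $\Pi_1(|w|>\delta)>0$. Let $\mathcal A_1$ be the event that at least $d$ weights in the first row exceed $\delta$ in modulus. By \eqref{triple}, $\liminf_m\theta>0$. The law $\nu_x$ is not a point mass, since otherwise $\rank M\le1$ and $\mu=\delta_0$. There are thus $c,r>0$ such that each of the $d$ corresponding summands $W^{(1)}_{1k}X_{k1}$, given the weights, puts mass at most $1-c$ on every interval of length $r$. By the Kolmogorov--Rogozin inequality \cite{Rog}, the whole sum then puts mass at most $C_A/\sqrt d$ on $[-A,A]$. Hence
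\[
\E[M_{11}\,|\,\mathcal A_1]\le\sup_{|z|>A}f_1(z)^2+C_A\|f_1\|_\infty^2/\sqrt d .
\]
This is small if we choose $A$ and then $d$ large.
\end{proof}

\subsection{The contribution of all layers in sparse networks}

\begin{proof}[Proof of Theorem~\ref{main2}(c)]
Enumerate the neurons of layers $1,\dots,L$, layer by layer. Let $\xi_k$ be the row of weights entering neuron $k$, and let $\mathcal F_0=\sigma(X)$. Let $O_k$ be the set of outputs descending from $k$, with $O_k=\{k\}$ if $k$ is an output. We now write $\Delta_k$ for $F$ minus its value after the outputs in $O_k$ have been set to zero. Neither $O_k$ nor the outputs outside $O_k$ depend on $\xi_k$, so \eqref{mart} still holds. Removing the outputs one at a time, and using Jacobi's formula for the minors of an inverse, we obtain from \eqref{shift} and \eqref{logapprox} that
\begin{equation}\label{block}
|\Delta_k|\le\|h'\|_{L^1}|O_k|,\qquad\Big|\Delta_k-\sum_lc_l\log\det(R_{t_l})_{O_kO_k}\Big|\le\eps|O_k| .
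\end{equation}
The sizes $|O_k|$ have bounded moments, which gives the condition on third moments. By \eqref{data}, it again remains to show that $Q(\Delta)$ converges in $L^1$ to a constant.

We claim that $\limsup_mp^{-1}\sum_k\E(\Delta_k-U_k)^2$ can be made arbitrarily small with $U_k$ a bounded local function at $k$ that does not depend on $m$. We may clip $U_k$ at $\pm\|h'\|_{L^1}|O_k|$, so it suffices to approximate $\Delta_k$ for all but a small expected proportion of the indices $k$. Keep only those $k$ for which $|O_k|\le A$ and each $i\in O_k$ satisfies $M_{ii}\le A$ and belongs to at most $A$ of the sets $O_{k'}$. The expected proportion discarded is small for large $A$, because $M_{11}$ is tight and the number of ancestors of an output has bounded moments.

For the retained $k$, the determinants in \eqref{block} are at least $\det(1+t_lM_{O_kO_k})^{-1}\ge(1+t_lA)^{-A}$. It is thus enough to approximate the entries of $(R_t)_{O_kO_k}$. For any matrix $B$, summing over the retained $k$ gives
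\[
\sum_k\|B_{O_kO_k}\|_{\mathrm{HS}}^2\le A\|B\|_{\mathrm{HS}}^2\le A\|B\|\,\trn B .
\]
By Lemmas~\ref{lem:pert} and~\ref{lem:smooth}, we may therefore pass to a regular network with the same weights, and then to its truncation \eqref{trunc}. We apply Lemma~\ref{lem:cov} conditionally on the weights, as in the proof of Lemma~\ref{lem:sparse}. This replaces each entry by that of $(1+tsS^D)^{-1}$ for a constant $s$, with an error that tends to zero in probability. The latter matrix is approximated in norm by polynomials in $S^D$, whose entries on $O_k\times O_k$ are local functions at $k$. This proves the claim.

By \eqref{Qcont}, it remains to treat $Q(U)$ for a bounded local function $U$. Resampling $\xi_j$ affects $U_k$ only if $k$ is within a fixed distance of $j$ in the old or the new graph. Lemma~\ref{lem:Q} thus applies, and $\E_0Q(U)=\E Q(U)$ because $U$ does not depend on $X$.

Finally, $\E(\E_kU_k)^2=\E[U_kU_k^*]$, where $U_k^*$ is computed after resampling all $\xi_j$ with $j>k$. The same formula holds for $\E(\E_{k-1}U_k)^2$, with $j\ge k$. The union of the two graphs, with each edge marked by its two weights, is again a sparse graph with independent edges. Its vertices are classified by their layer and by whether they are resampled. When $k/m$ converges to a point that does not separate two layers, the exploration in Subsection~\ref{sec:sparse} shows that the ball around $k$ in this graph converges in total variation. Both expectations therefore converge, and so does $\E Q(U)$ by bounded convergence. The limiting variance is at least $V(h)$ because $\var F\ge\E\var(F\,|\,\mathcal G)$.
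\end{proof}

\section{Tails of the limiting spectral measure}\label{sec:tails}

We prove Theorem~\ref{main3} by comparing the tail of $\mu$ with that of $\rho$, and the tail of $\rho$ with that of a branching process.

\begin{lem}\label{lem:compare}
If $\mu=\MP\boxtimes\rho$, there is $C$ such that, for all large $x$,
\[
\mu([x,\infty))\ge\rho([2x,\infty))\qquad\text{and}\qquad\mu((Cx,\infty))\le\rho((x,\infty)).
\]
\end{lem}

\begin{proof}
Let $B$ be diagonal with i.i.d.\ entries of law $\rho$, and let $Z$ be an independent $p\times m$ standard Gaussian matrix. The empirical spectral measure of $m^{-1}B^{1/2}ZZ^\top B^{1/2}$ converges to $\mu$ \cite{Sil}. If $Z'$ consists of a proportion $\theta>0$ of the rows of $Z$, the largest eigenvalue of $m^{-1}Z'Z'^\top$ tends to $(1+\sqrt{\gamma\theta})^2$. If $\gamma\theta<1$, its smallest eigenvalue tends to $(1-\sqrt{\gamma\theta})^2$ \cite[Ch.~5]{BS}. For large $x$, the principal submatrix on $\{i:B_{ii}\ge2x\}$ therefore eventually has all its eigenvalues above $x$. The one on $\{i:B_{ii}\le x\}$ eventually has norm at most $Cx$. Interlacing gives both bounds.
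\end{proof}

\begin{lem}\label{lem:GW}
Let $Z_0=1$, and given $Z_{\ell-1}$ let $Z_\ell$ be Poisson with mean $c_\ell Z_{\ell-1}$, where $c_\ell>0$. Then $-\log\PP(Z_L\ge d)\sim d\log_Ld$ as $d\to\infty$.
\end{lem}

\begin{proof}
With $\Lambda_\ell(\theta)=c_\ell(e^\theta-1)$, we have $\log\E e^{\theta Z_L}=\Lambda_1\circ\dots\circ\Lambda_L(\theta)$. This equals $d$ at a point $\theta_d\sim\log_Ld$, and Markov's inequality gives $\PP(Z_L\ge d)\le e^{d-d\theta_d}$.

For the converse, let $z_\ell=\lceil d/\log_\ell d\rceil$ for $\ell<L$, and $z_L=d$. For large $d$ we have $z_\ell/z_{\ell-1}\le\log_{\ell-1}d$. A Poisson variable with mean $\lambda$ equals $z$ with probability at least $e^{-\lambda}(\lambda/z)^z$. Hence
\[
-\log\PP(Z_\ell=z_\ell\text{ for all }\ell)\le\sum_{\ell=1}^L\Big(c_\ell z_{\ell-1}+z_\ell\log\frac{z_\ell}{c_\ell z_{\ell-1}}\Big)\le d\log_Ld+O(d).\qedhere
\]
\end{proof}

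\begin{proof}[Proof of Theorem~\ref{main3}]
By Lemma~\ref{lem:compare}, it suffices to prove both bounds for $\rho$. We use canonical weights and work in the population case.

\emph{Proof of (b).} The network is sparse. Let $O_k$ be the set of outputs descending from the input $k$, and delete every output that lies in some $O_k$ with $|O_k|>d$. Write $y_i=\sum_{J\subset[n_0]}y_{i,J}$ for the orthogonal Hoeffding decomposition of $y_i$. The term $y_{i,J}$ vanishes unless $i\in O_k$ for all $k\in J$. For $J\ne\emptyset$, it is thus nonzero for at most $d$ of the remaining outputs. For a vector $v$ supported on the remaining outputs, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_iv_i(y_i-y_{i,\emptyset})\Big\|_2^2=\sum_{J\ne\emptyset}\Big\|\sum_iv_iy_{i,J}\Big\|_2^2\le d\sum_iv_i^2\|y_i\|_2^2\le d\,\|f_L\|_\infty^2|v|^2 .
\]
The means $y_{i,\emptyset}$ contribute a matrix of rank at most one to $\Sigma$. The variable $|O_k|$ has bounded moments, and it converges in law to $Z_L$ with $c_\ell=\Pi_\ell(\R)\gamma_\ell/\gamma_{\ell-1}$. By interlacing,
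\[
\rho\big((d\|f_L\|_\infty^2,\infty)\big)\le\frac{\gamma_0}{\gamma}\,\E\big[Z_L\one_{\{Z_L>d\}}\big].
\]
The right side is zero if some $c_\ell$ vanishes. Otherwise Lemma~\ref{lem:GW} gives the bound.

\emph{Proof of (a).} Let $\chi_0(x)=x$ and $\chi_\ell(x)=f_\ell(w_\ell\chi_{\ell-1}(x))$. Let $\varsigma>0$ be the standard deviation of $\chi_L$ under $\nu_x$. We shall find many inputs $k$ for which $d$ outputs are close to $\chi_L(x_k)$.

\emph{Step 1: good neurons.} Set $\eps_L=\varsigma/2$. Going down from $\ell=L$, choose $\eps_{\ell-1}\in(0,|w_\ell|/2)$ such that the three conditions
\[
\|y-\chi_{\ell-1}(x_k)\|_q\le\eps_{\ell-1},\qquad|w-w_\ell|\le\eps_{\ell-1},\qquad\|e\|_q\le\eps_{\ell-1}
\]
imply $\|f_\ell(wy+e)-\chi_\ell(x_k)\|\le\eps_\ell$. The last norm is that of $L^q$ if $\ell<L$, and that of $L^2$ if $\ell=L$. Such a choice is possible by continuity of $f_\ell$, the growth bounds and Vitali's theorem. It is uniform in $m$ and $k$, because the law of $\chi_{\ell-1}(x_k)$ is fixed.

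By Lemma~\ref{lem:smooth}, there is $K$ such that the events $\mathcal E_\ell=\{n_{\ell-1}^{-1}\sum_j\|y_j^{(\ell-1)}\|_q^a\le K\}$, $1\le\ell\le L$, hold together with probability at least $1/2$ for large $m$. Fix a small $\delta<\min_\ell|w_\ell|/2$. We declare all inputs to be \emph{good}. A neuron $i$ of layer $\ell$ is a \emph{good child} of a good neuron $j$ of layer $\ell-1$, and is then itself good, if
\[
|W^{(\ell)}_{ij}-w_\ell|\le\eps_{\ell-1},\qquad\max_{j'\ne j}|W^{(\ell)}_{ij'}|\le\delta,\qquad\Big\|\sum_{j'\ne j}W^{(\ell)}_{ij'}y_{j'}^{(\ell-1)}\Big\|_q\le\eps_{\ell-1}.
\]
A neuron is a good child of at most one $j$. If an output $i$ is joined to the input $k$ by a chain of good children, then $\|y_i-\chi_L(x_k)\|_2\le\varsigma/2$.

\emph{Step 2: a forest of good neurons.} Condition on the layers below $\ell$, and suppose that $\mathcal E_\ell$ holds. For large $m$, the first condition above has probability $n_{\ell-1}^{-1}\Pi_\ell(|w-w_\ell|\le\eps_{\ell-1})$, and it is independent of the other two. The probability of the second tends to $\exp(-\Pi_\ell(|w|>\delta))>0$. Given the second, the third has probability at least $1/2$ if $\delta$ is small, by \eqref{nojump}. So there is $\theta\in(0,1)$ such that, for each good $j$, neuron $i$ is a good child of $j$ with conditional probability at least $\theta/n_{\ell-1}$. Different neurons $i$ are conditionally independent.

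With additional randomness, we can thus give each neuron of layer $\ell$ at most one parent, with the following two properties. Conditionally on the lower layers and their parents, the choices are independent and each $j$ is chosen with probability exactly $\theta/n_{\ell-1}$. On $\mathcal E_\ell$, a neuron with a good parent is a good child of that parent. In the resulting forest all choices are independent. Computing two moments, we see that the proportion of inputs with at least $d$ descendants in layer $L$ converges in probability to $\PP(Z_L\ge d)$, where $c_\ell=\theta\gamma_\ell/\gamma_{\ell-1}$.

Fix $d$. For large $m$, with probability at least $1/3$, there are therefore $r\ge\frac12n_0\PP(Z_L\ge d)$ inputs $k$, and disjoint sets $O_k$ of $d$ outputs each, such that $\|y_i-\chi_L(x_k)\|_2\le\varsigma/2$ for all $i\in O_k$.

\emph{Step 3: counting eigenvalues.} For these inputs, set $v_k=d^{-1/2}\one_{O_k}\in\R^p$ and $u_k=\varsigma^{-1}(\chi_L(x_k)-\int\chi_L\,d\nu_x)\in L^2(\Omega)$. Both families are orthonormal. The $r\times r$ matrix $B_{kl}=\langle v_k,Tu_l\rangle$ satisfies
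\[
B_{kk}=d^{-1/2}\sum_{i\in O_k}\langle y_i,u_k\rangle\ge\frac{\varsigma\sqrt d}2,\qquad\sum_lB_{kl}^2\le\|T^*v_k\|_2^2\le4d\int\chi_L^2\,d\nu_x .
\]
Its singular values thus have mean at least $\varsigma\sqrt d/2$ and mean square at most $Cd$. By the Paley--Zygmund inequality, at least $cr$ of them are at least $\varsigma\sqrt d/4$, where $c>0$ does not depend on $d$. The singular values of $T$ dominate those of its compression $B$. Since $\hat\mu_\Sigma\to\rho$ in probability, we conclude that
\[
\rho\big([\varsigma^2d/16,\infty)\big)\ge c\,\PP(Z_L\ge d).
\]
Lemma~\ref{lem:GW} completes the proof.
\end{proof}

\end{document}
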